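# A SHORT PROOF OF AN A-POSTERIORI OPTIMALITY TEST FOR FINITELY MANY CONTROLS AND A STRONGLY MONOTONE STATE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akindeinde and Wachsmuth gave a computable test for control problems with a strongly monotone state equation and finitely many box-constrained controls. From residual bounds and local Lipschitz constants, it certifies that a numerical solution is close to a local minimizer satisfying the second-order sufficient condition. We give a short proof of their theorem, in which the test constants are equal to theirs or better. The proof differentiates the Lagrangian with the multiplier frozen at the discrete adjoint state, so that no exact adjoint state is needed. The printed statement requires three corrections, which concern a radius condition, one Lipschitz hypothesis, and two factors in the residual weights. Scalar examples show that each correction is needed.

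**Key words.** non-convex optimal control, second-order sufficient conditions, a-posteriori error bounds

**AMS subject classifications.** 49M25, 49K20, 65N15

## 1. Introduction

This note concerns the problem

$$\text{minimize } g(y)+j(u)\quad\text{subject to}\quad E(y,u)=0,\quad u\in U_{ad}. \tag{P}$$

The state $y$ lies in a real Banach space $Y$, and the control $u$ lies in the Euclidean space $U=\mathbb R^n$. The admissible set is a non-empty box $U_{ad}=\{u: u_a\le u\le u_b\}$, whose bounds may be infinite. A typical instance is the least-squares identification of finitely many coefficients in an elliptic equation.

Since (P) is not convex, a computed control $u_h$ with small residuals need not be near a local solution. Error estimates therefore usually assume a second-order sufficient condition (SSC) at the unknown solution, as in [4, 9]. Mittelmann [11] checked this condition for discretized problems. Rösch and Wachsmuth [12, 13] showed how to verify it for undiscretized semilinear problems. For (P), a computable test is due to Akindeinde and Wachsmuth [2, Theorems 3.21 and 3.22]; see also [1, 3]. A recent certificate for Bolza problems, which assumes strong regularity, is given in [14].

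Our purpose is to simplify the proof in [2]. That proof passes through the statements numbered 2.2–2.4 and 3.1–3.21 there. It represents the reduced gradient and Hessian by exact adjoint states. It then estimates each ingredient twice, once for its Lipschitz dependence on the control and once for its discretization error.

We start instead from the identity

$$f(u)=\ell(S(u),u),$$

where $f$ is the reduced functional, $S$ is the solution map, and $\ell$ is the Lagrangian with the *computed* adjoint state as a fixed multiplier. The chain rule compares $f'(u)$ and $f''(u)$ with derivatives of $\ell$ at the computed point, and a single bound for $\ell_y$ replaces all estimates of adjoint states. Discretization error and variation in $u$ appear in the same inequality. We need no separate Lipschitz estimates for $f'$ and $f''$, no upper bound for $f''$, and no eigenvalue perturbation theorem. Three lemmas and one minimization over a ball give the main result, Theorem 3.4.

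The identity above and its derivatives are classical. They are normally used to derive the adjoint representation by choosing the exact multiplier [8, Section 1.6]. Lagrangians with approximate multipliers are also familiar from error estimation and verification [5, 10, 12]. The minimization in Section 2 is a streamlined form of [2, Theorem 2.2], which builds on [12, 13], and its radius is that of Kantorovich's theorem [7]. The test and its constants are due to [2]. Our contribution is their shorter derivation.

Read literally, [2, Theorem 3.22] is false, and we prove it with three corrections:

- The error radius must be smaller than the radius on which the Lipschitz constants are valid.
- The Lipschitz hypothesis on $E$ must be taken in the form in which [2] uses it.
- Two terms in the residual weights need another factor $\delta^{-1}$, where $\delta$ is the monotonicity constant. For $\delta\ge1$, the printed residual bound follows from ours.

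Section 4 justifies these corrections and compares the constants. It is not used in the proof. All statements about [2] refer to the report version.

### 1.1. The abstract framework

**Assumption 1.** *The maps $E:Y\times U\to Y^*$, $g:Y\to\mathbb R$ and $j:U\to\mathbb R$ have two Fréchet derivatives. For some $\delta>0$,*

$$\langle E(y_1,u)-E(y_2,u),y_1-y_2\rangle\ge\delta\|y_1-y_2\|^2\qquad\forall y_1,y_2\in Y,\ u\in U_{ad}.$$

Differentiation gives $\langle E_y(y,u)w,w\rangle\ge\delta\|w\|^2$. In particular, $Y$ has an equivalent Hilbert norm, and for $u\in U_{ad}$

$$\delta\|y_1-y_2\|\le\|E(y_1,u)-E(y_2,u)\|,\qquad \delta\|w\|\le\|E_y(y,u)w\|. \tag{1.1}$$

By the Browder–Minty theorem, a continuous strongly monotone map from a real Hilbert space to its dual is bijective [6, §11]. Thus the state equation has a unique solution $S(u)$, and $E_y(S(u),u)$ is invertible. By the implicit function theorem, $S$ extends to a twice differentiable solution map near each admissible control. Problem (P) amounts to minimizing $f(u):=g(S(u))+j(u)$ over $U_{ad}$.

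For $A\subset\{1,\dots,n\}$ with complement $I$, put $U_I:=\{v\in U: v_i=0\text{ for } i\in A\}$. The sufficient condition to be verified at a local solution $\bar u$ is that of [2, (2.4)–(2.5)]:

$$f'(\bar u)_i\ne0\ \text{ for } i\in A,\qquad f''(\bar u)\ \text{ is positive definite on } U_I. \tag{SSC}$$

### 1.2. Discretization

Let $x_h=(y_h,u_h)\in Y\times U_{ad}$ and $p_h\in Y$ be approximations of the state, control and adjoint state. How they were computed plays no role. For $x=(y,u)$, define

$$\ell(x):=g(y)+j(u)-\langle E(x),p_h\rangle,\qquad \gamma:=\ell_u(x_h).$$

The vector $\gamma$ is the discrete gradient. Fix a set $A$ of strongly active indices: each $i\in A$ satisfies either $u_{h,i}=u_{a,i}$ and $\gamma_i>0$, or $u_{h,i}=u_{b,i}$ and $\gamma_i<0$. With $s_i:=\operatorname{sign}\gamma_i$, we have

$$u_i-u_{h,i}=s_i\,|u_i-u_{h,i}|\qquad\forall u\in U_{ad},\ i\in A. \tag{1.2}$$

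For $i\in I$, let $z_{i,h}\in Y$ approximate $S'(u_h)e_i$, where $e_i$ is the $i$-th unit vector.

**Assumption 2.** *Non-negative numbers $r_y,r_p,r_u,r_{z,i}$ are known such that*

$$\|E(x_h)\|\le r_y,\qquad \|\ell_y(x_h)\|\le r_p,\qquad \|E'(x_h)(z_{i,h},e_i)\|\le r_{z,i}\quad(i\in I),$$

$$\gamma\cdot(u-u_h)\ge-r_u\|u-u_h\|\qquad\forall u\in U_{ad}.$$

The discrete Hessian is the symmetric matrix

$$L_h:=\big(\ell''(x_h)[(z_{i,h},e_i),(z_{k,h},e_k)]\big)_{i,k\in I}.$$

Let $\alpha_h$ be its smallest eigenvalue, and let $\sigma_h:=\min_{i\in A}|\gamma_i|$.

**Notational convention.** The norm on $Y\times U$ is $\|y\|+\|u\|$. Linear and bilinear maps carry the induced norms. We write $U_r:=\{u\in U_{ad}:\|u-u_h\|\le r\}$ and fix $R>0$. If $A=\emptyset$, then $\sigma_h=+\infty$ and all conditions on $\sigma$ below are void. If $I=\emptyset$, then $\alpha$ below may be any positive number.

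## 2. A criterion for the reduced functional

Three one-sided bounds suffice to locate a local solution. They will be established in Section 3.

**Assumption 3.** *There are constants $\alpha,\sigma$ and $\epsilon,c_{f'},c_{f''}\ge0$ such that, for all $u\in U_R$ and $t=\|u-u_h\|$,*

$$f'(u_h)(u-u_h)\ge-\epsilon t, \tag{2.1}$$

$$s_if'(u)_i\ge\sigma-c_{f'}t\qquad\forall i\in A, \tag{2.2}$$

$$f''(u)[v,v]\ge(\alpha-c_{f''}t)\|v\|^2\qquad\forall v\in U_I. \tag{2.3}$$

If $\alpha>0$ and $\alpha^2>2c_{f''}\epsilon$, we set

$$r_*:=\frac{2\epsilon}{\alpha+\sqrt{\alpha^2-2c_{f''}\epsilon}}\le\frac{2\epsilon}{\alpha}. \tag{2.4}$$

**THEOREM 2.1.** *Let Assumptions 1 and 3 hold with $\alpha>0$, $\alpha^2>2c_{f''}\epsilon$, $c_{f'}r_*<\sigma$ and $r_*<R$. Then $f$ has a local minimizer $\bar u$ on $U_{ad}$ such that $\|\bar u-u_h\|\le r_*$ and $\bar u=u_h$ on $A$. It satisfies (SSC).*

*Proof.* The polynomial $\chi(t):=-\epsilon+\alpha t-\frac12c_{f''}t^2$ vanishes at $r_*$, and $\alpha-c_{f''}r_*=\sqrt{\alpha^2-2c_{f''}\epsilon}>0$. Choose $r\in(r_*,R]$ with $c_{f'}r<\sigma$ and $c_{f''}r<\alpha$. Then $\chi$ is strictly increasing on $[0,r]$.

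Let $\bar u$ minimize $f$ over the compact convex set $U_r$, so that $f'(\bar u)(\bar u-u)\le0$ for all $u\in U_r$. Put $v=\bar u-u_h$ and $t=\|v\|$. For $i\in A$, we may take $u=\bar u-v_ie_i$. By (1.2) and (2.2),

$$0\ge f'(\bar u)_iv_i\ge(\sigma-c_{f'}r)|v_i|.$$

Hence $v\in U_I$. By (2.3), the derivative of $\tau\mapsto f'(u_h+\tau v)v$ on $[0,1]$ is at least $(\alpha-c_{f''}\tau t)t^2$. Taking $u=u_h$ and using (2.1), we obtain

$$0\ge f'(\bar u)v\ge-\epsilon t+\alpha t^2-\tfrac12c_{f''}t^3=t\chi(t).$$

Therefore $t\le r_*<r$, and $\bar u$ is a local minimizer on $U_{ad}$. Inequalities (2.2) and (2.3) at $\bar u$ give (SSC). ∎

## 3. Application to the control problem

Put $y^h:=S(u_h)$ and $x^h:=(y^h,u_h)$.

**Assumption 4.** *Non-negative constants are known such that, for all $u\in U_R$, $x=(y,u)$ with $y=S(u)$, and $\hat x=(\hat y,u_h)\in\{x_h,x^h\}$,*

$$\|E(y^h,u)-E(y^h,u_h)\|\le c_E\|u-u_h\|, \tag{3.1}$$

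*and*

$$\begin{aligned}
\|D(x)-D(\hat x)\|&\le c_D\|x-\hat x\| &&\text{for } D=E_y,\ E_u,\ E'',\\
\|D(y)-D(\hat y)\|&\le c_D\|y-\hat y\| &&\text{for } D=g',\ g'',\\
\|D(u)-D(u_h)\|&\le c_D\|u-u_h\| &&\text{for } D=j',\ j''.
\end{aligned}$$

Assumptions 1, 2 and 4 are in force throughout this section. Let $B_h,G_h,H_h,P_h$ be the norms of $E_u(x_h)$, $g''(y_h)$, $E''(x_h)$, $p_h$, respectively, or upper bounds for them. For $0\le t\le R$, put $a_t:=(r_y+c_Et)/\delta$, $d_t:=a_t+t$, and

$$\begin{aligned}
B_t&:=B_h+c_{E_u}d_t, & G_t&:=G_h+c_{g''}a_t,\\
H_t&:=H_h+c_{E''}d_t,\qquad & P_t&:=P_h+\delta^{-1}\big(r_p+c_{g'}a_t+c_{E_y}P_hd_t\big).
\end{aligned}$$

We abbreviate $M_t:=B_t/\delta$, $K_t:=H_tP_t$ and $K_h:=H_hP_h$. Each $F_t\in\{G_t,K_t,B_tP_t\}$ is a polynomial in $t$ with non-negative coefficients. It therefore lies below its chord:

$$F_t\le F_0+t\,\Delta F,\qquad \Delta F:=(F_R-F_0)/R. \tag{3.2}$$

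### 3.1. Estimates for the state and its derivatives

Fix $u\in U_R$ and a unit vector $v\in U$, and write

$$t=\|u-u_h\|,\quad y=S(u),\quad x=(y,u),\quad z=S'(u)v,\quad \xi=(z,v),\quad \zeta=S''(u)[v,v].$$

Differentiating $E(S(u),u)=0$ and $f(u)=\ell(S(u),u)$ once and twice gives

$$E'(x)\xi=0,\qquad f'(u)v=\ell_u(x)v+\ell_y(x)z, \tag{3.3}$$

$$E_y(x)\zeta=-E''(x)[\xi,\xi],\qquad f''(u)[v,v]=\ell''(x)[\xi,\xi]+\ell_y(x)\zeta. \tag{3.4}$$

**LEMMA 3.1.** *We have*

$$\|y-y_h\|\le a_t,\qquad \|x-x_h\|\le d_t,\qquad \|x-x^h\|\le(1+c_E/\delta)\,t, \tag{3.5}$$

$$\|\ell_y(x)\|\le\delta(P_t-P_h),\qquad \|z\|\le M_t,\qquad \delta\|\zeta\|\le H_t(1+\|z\|)^2. \tag{3.6}$$

*Moreover, for $w\in Y$ and $\hat x\in\{x_h,x^h\}$,*

$$\delta\|z-w\|\le\|E'(\hat x)(w,v)\|+(c_{E_u}+c_{E_y}\|w\|)\,\|x-\hat x\|. \tag{3.7}$$

*Proof.* By (1.1), $\delta\|y^h-y_h\|\le r_y$ and $\delta\|y-y^h\|\le\|E(y^h,u)\|\le c_Et$. This proves (3.5). Comparing $x$ with $x_h$ in Assumption 4, we get

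$$\|\ell_y(x)\|\le r_p+c_{g'}a_t+c_{E_y}P_hd_t,\qquad\|E_u(x)\|\le B_t,\qquad\|E''(x)\|\le H_t.$$

The bounds for $z$ and $\zeta$ now follow from (1.1) and the first equations in (3.3) and (3.4). For (3.7), apply (1.1) to

$$E_y(x)(w-z)=E'(x)(w,v)=E'(\hat x)(w,v)+\big(E'(x)-E'(\hat x)\big)(w,v).\qquad∎$$

### 3.2. Estimate of $f'$, computation of $\epsilon$, $\sigma$ and $c_{f'}$

Define

$$\epsilon_{f'}:=B_0P_0-B_hP_h,\qquad \epsilon:=r_u+\epsilon_{f'},\qquad \sigma:=\sigma_h-\epsilon_{f'},\qquad c_{f'}:=c_{j'}+\Delta(BP). \tag{3.8}$$

**LEMMA 3.2.** *For $u\in U_R$, we have $\|f'(u)-\gamma\|\le\epsilon_{f'}+c_{f'}t$. In particular, (2.1) and (2.2) hold.*

*Proof.* By (3.3) and Lemma 3.1,

$$|f'(u)v-\gamma\cdot v|\le c_{j'}t+(B_t-B_h)P_h+(P_t-P_h)B_t=c_{j'}t+B_tP_t-B_hP_h.$$

The estimate follows from (3.2). At $u=u_h$, together with Assumption 2, it gives (2.1). Since $s_i\gamma_i\ge\sigma_h$ on $A$, it also gives (2.2). ∎

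### 3.3. Estimate of $f''$, computation of $\alpha$ and $c_{f''}$

For $i,k\in I$, let

$$Z_i:=\|z_{i,h}\|,\qquad \epsilon_{z,i}:=\delta^{-1}\big(r_{z,i}+(c_{E_u}+c_{E_y}Z_i)a_0\big),\qquad Z_i^+:=Z_i+\epsilon_{z,i},$$

$$\mathcal E_{ik}:=G_0Z_i^+Z_k^+-G_hZ_iZ_k+K_0(1+Z_i^+)(1+Z_k^+)-K_h(1+Z_i)(1+Z_k).$$

With $c_z:=\delta^{-1}(1+c_E/\delta)(c_{E_u}+c_{E_y}M_0)$ and $\Lambda(s):=G_0s+K_0(2+s)$, define

$$\begin{aligned}
\alpha&:=\alpha_h-\|\mathcal E\|_2,\\
c_{f''}&:=c_{j''}+M_R^2\,\Delta G+(1+M_R)^2\Delta K+c_z\Lambda(M_0+M_R).
\end{aligned} \tag{3.9}$$

**LEMMA 3.3.** *Inequality (2.3) holds with the constants (3.9).*

*Proof.* Let $v\in U_I$ be a unit vector, and put $q(w):=\ell''(x_h)[(w,v),(w,v)]$ for $w\in Y$. Since $(H_t-H_h)P_h+(P_t-P_h)H_t=K_t-K_h$, equation (3.4) and Lemma 3.1 give

$$f''(u)[v,v]\ge q(z)-c_{j''}t-(G_t-G_h)\|z\|^2-(K_t-K_h)(1+\|z\|)^2. \tag{3.10}$$

Consider the right-hand side with its coefficients taken at $t=0$:

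$$\psi(w):=q(w)-(G_0-G_h)\|w\|^2-(K_0-K_h)(1+\|w\|)^2.$$

Let $w,w'\in Y$ and $s=\|w\|+\|w'\|$. The difference

$$q(w)-q(w')=\ell''(x_h)[(w-w',0),(w+w',2v)]$$

has modulus at most $(G_hs+K_h(2+s))\|w-w'\|$. The two squares in $\psi$ change by at most $s\|w-w'\|$ and $(2+s)\|w-w'\|$, respectively. Hence

$$|\psi(w)-\psi(w')|\le\Lambda(\|w\|+\|w'\|)\,\|w-w'\|. \tag{3.11}$$

We use this to pass from $z$ to $z^h:=S'(u_h)v$, and from there to $z_h:=\sum_{i\in I}v_iz_{i,h}$.

By (3.6), $\|z\|\le M_R$ and $\|z^h\|\le M_0$. Since $E'(x^h)(z^h,v)=0$, inequality (3.7) with $\hat x=x^h$ gives $\|z-z^h\|\le c_zt$. Thus (3.10), (3.2) and (3.11) yield

$$f''(u)[v,v]\ge\psi(z)-\big(c_{j''}+M_R^2\Delta G+(1+M_R)^2\Delta K\big)t\ge\psi(z^h)-c_{f''}t.$$

It remains to show $\psi(z^h)\ge\alpha$. With sums over $I$, put

$$m:=\sum|v_i|\ge1,\qquad Z:=\sum|v_i|Z_i\ge\|z_h\|,\qquad \eta:=\sum|v_i|\epsilon_{z,i}.$$

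Inequality (3.7) at $u=u_h$ with $\hat x=x_h$ gives

$$\delta\|z^h-z_h\|\le\sum|v_i|r_{z,i}+(c_{E_u}m+c_{E_y}Z)a_0=\delta\eta.$$

Also, $q(z_h)\ge\alpha_h$ by the definition of $L_h$. Using (3.11) and $m\ge1$, we conclude

$$\begin{aligned}
\alpha_h-\psi(z^h)&\le(G_0-G_h)Z^2+(K_0-K_h)(1+Z)^2+\eta\Lambda(2Z+\eta)\\
&\le G_0(Z+\eta)^2-G_hZ^2+K_0(m+Z+\eta)^2-K_h(m+Z)^2\\
&=\sum_{i,k\in I}\mathcal E_{ik}|v_i||v_k|\le\|\mathcal E\|_2.\qquad∎
\end{aligned}$$

The case $u=u_h$ of this lemma is [2, Theorem 3.21].

### 3.4. Main result

**THEOREM 3.4.** *Let Assumptions 1, 2 and 4 hold, and let $\epsilon,\sigma,c_{f'},\alpha,c_{f''}$ be given by (3.8) and (3.9). Suppose that*

$$\alpha>0,\qquad \alpha^2>2c_{f''}\epsilon,\qquad \alpha\sigma>2c_{f'}\epsilon, \tag{3.12}$$

*and that the radius (2.4) satisfies $r_*<R$, for which $2\epsilon/\alpha\le R$ suffices. Then (P) has a local solution $\bar u$ that satisfies (SSC), equals $u_h$ on $A$, and obeys*

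$$\|\bar u-u_h\|\le r_*\le\frac{2\epsilon}{\alpha}=\frac2\alpha\big(r_u+\omega_yr_y+\omega_pr_p\big),$$

*where*

$$\omega_p=\delta^{-1}\big(B_h+\delta^{-1}c_{E_u}r_y\big),\qquad \omega_y=\delta^{-1}\big(c_{E_u}P_h+\omega_p(c_{g'}+c_{E_y}P_h)\big).$$

*Proof.* Lemmas 3.2 and 3.3 establish Assumption 3. Moreover, $c_{f'}r_*\le2c_{f'}\epsilon/\alpha<\sigma$, so Theorem 2.1 applies. Finally, $B_0=\delta\omega_p$, and therefore

$$\epsilon-r_u=(B_0-B_h)P_h+B_0(P_0-P_h)=\omega_yr_y+\omega_pr_p.\qquad∎$$

**Remark 3.5.** As in [2, Remark 1.2], differentiability may be required only on a space $Y_\infty\hookrightarrow Y$. The proofs are unchanged if $S$ is twice differentiable with values in $Y_\infty$, the functions $y_h$ and $z_{i,h}$ lie in $Y_\infty$, and all assumed bounds hold in the norms of $Y$.

## 4. Comparison with the original statement

### 4.1. The constants

The quantities of [2, Section 3] correspond to ours as follows; $c_z$ and $\epsilon_{z,i}$ are unchanged.

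| In [2] | $\epsilon_y$ | $c_y$ | $M_p$ | $\epsilon_p$ | $M_{z^h}$ | $M_z$ | $M_{z_i^h}$ | $M_d$ | $c_d$ |
|---|---|---|---|---|---|---|---|---|---|
| Here | $a_0$ | $c_E/\delta$ | $P_0$ | $P_0-P_h$ | $M_0$ | $M_R$ | $Z_i^+$ | $(1+M_R)^2$ | $c_z(2+M_0+M_R)$ |

The slope of $P_t$ is $\tilde c_p=\delta^{-1}(c_{g'}c_y+c_{E_y}P_h(c_y+1))$. The constant $c_p$ of [2] has $M_p$ in place of $P_h$, so $\tilde c_p\le c_p$. Put $N_{ik}=(1+Z_i)(1+Z_k)$ and $N_{ik}^+=(1+Z_i^+)(1+Z_k^+)$. Expanding our definitions gives

$$\begin{aligned}
\epsilon_{f'}&=c_{E_u}\epsilon_yM_p+\epsilon_pB_h,\\
\mathcal E_{ik}&=c_{g''}\epsilon_yZ_i^+Z_k^++G_h(Z_k^+\epsilon_{z,i}+Z_i\epsilon_{z,k})\\
&\quad+c_{E''}\epsilon_yM_pN^+_{ik}+H_h\big(M_p(N^+_{ik}-N_{ik})+\epsilon_pN_{ik}\big),\\
c_{f'}&=c_{j'}+c_{E_u}(c_y+1)(M_p+R\tilde c_p)+\tilde c_pB_0,\\
c_{f''}&=c_{j''}+c_{g''}c_yM_z^2+c_zG_0(M_{z^h}+M_z)\\
&\quad+H_0(c_dM_p+\tilde c_pM_d)+M_dc_{E''}(c_y+1)(M_p+R\tilde c_p).
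\end{aligned}$$

These are the formulas of [2, Lemmas 3.5, 3.19, 3.4 and 3.12], with $\tilde c_p$ in place of $c_p$. Hence $\epsilon,\sigma,\alpha$ agree with the original constants, while $c_{f'}$, $c_{f''}$ and $r_*$ are no larger. The original test [2, (2.17)–(2.18)], in which $\alpha$ is positive, therefore implies (3.12). The constant $M_{f''}$ is not needed.

Our requirement on $A$ is also contained in the original hypotheses. If $\sigma>0$, the bound $\|f'(u_h)-\gamma\|\le\epsilon_{f'}$, which does not involve $A$, shows that $f'(u_h)_i$ has sign $s_i$ for $i\in A$. Hypothesis [2, (2.6)] then excludes the direction $-s_ie_i$ from the feasible directions at $u_h$. This is (1.2).

### 4.2. The three corrections

In both examples, $Y=U=\mathbb R$, $U_{ad}=[-3,3]$, $E(y,u)=\delta(y-u)$, $j=0$, $A=\emptyset$ and $z_{1,h}=1$. Thus $f=g$. Constants that vanish may be replaced by sufficiently small positive numbers without affecting the conclusions.

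**Example 1 (the weights).** Our $\omega_y$ contains the term $\delta^{-2}B_h(c_{g'}+c_{E_y}P_h)$, and our $\omega_p$ contains $\delta^{-2}c_{E_u}r_y$. In [2, Theorem 3.22], these two terms carry only $\delta^{-1}$, and all other terms agree. For $\delta\ge1$, our bound consequently implies the printed one.

Now take $g(y)=y^2/2$, $(y_h,u_h,p_h)=(0,1,0)$ and $R=3$. Then $r_y=B_h=\delta$, $r_p=r_u=0$, $c_{g'}=1$, $\epsilon=\alpha=1$ and $c_{f''}=0$, so all hypotheses hold. The only local solution is $\bar u=0$, at distance $1=r_*$ from $u_h$. The printed weights give the bound $2\delta$, which is false for $\delta<1/2$.

**Example 2 (the radius and the constant $c_E$).** The condition $r_*<R$ follows from the hypotheses of [2, Theorem 2.2], on which the original proof rests. It is omitted from [2, Corollary 2.4 and Theorem 3.22].

Take $\delta=1$, $g'(y)=1+y+y^4$ and $(y_h,u_h,p_h)=(0,0,1)$. Then $\epsilon=r_u=1$ and $\alpha=1$. With $c_{g''}=4R^2$, we get $c_{f''}=4R^2c_E$. Since $g'>0$, the only local solution is $-3$, whose distance from $u_h$ exceeds $2\epsilon/\alpha=2$. Yet (3.12) holds for $c_E=1$ and $R=1/4$. A condition on $R$ is therefore necessary.

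Finally, (3.1) is the inequality used in the proof of [2, Lemma 3.3]. The printed hypothesis [2, (3.5a)] bounds $E(S(u),u)-E(\hat y,u_h)$ instead. In the present example this difference vanishes, so any $c_E>0$ would be allowed. With $R=3$ and $c_E=1/100$, both (3.12) and $r_*<R$ would hold, although the conclusion fails. The hypothesis must therefore be read as (3.1).
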